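\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{Lem}{\underline{Lemma}}
\newtheorem{Prop}{\underline{Proposition}}
\newtheorem{Theorem}{\underline{Theorem}}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\I}{\mathcal I}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bE}{\mathbf E}
\newcommand{\bff}{\mathbf f}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\bpsi}{\boldsymbol\psi}

\begin{document}

\title{Efficient Estimation of the Hidden Weights of a Multilayer Perceptron with High-Dimensional Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the hidden weights of an identifiable multilayer perceptron (MLP) with a fixed hidden architecture, when the number $d$ of outputs is proportional to the sample size $n$ and possibly larger. The covariance of the noise is unknown and well conditioned, and the total signal is of order one. The usual log-determinant cost degenerates when $d\geq n$. We replace it by a weighted sum of $J+1$ log-determinants which uses the whole spectrum of the outputs. Under moment and concentration conditions on the noise, which need not be Gaussian, the minimizer is asymptotically normal. If $J$ grows slowly enough with $n$, its asymptotic covariance is the inverse of an explicit information matrix, and the difference of minimal costs gives a $\chi^2$ test. For Gaussian noise we prove that this covariance is the local asymptotic minimax bound at each noise covariance and each output layer satisfying our assumptions. The bound holds even for estimators which are told these two matrices up to a common rotation of the outputs.
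\end{abstract}

\paragraph{keywords}
non-linear regression, multivariate regression, multilayer perceptrons, random matrices, local asymptotic normality

\section{Introduction}
Suppose that we observe $n$ i.i.d. pairs $(Y_t,Z_t)$, with $Y_t\in\R^d$, from the regression model
\[
Y_t=a+Af_{w^0}(Z_t)+\varepsilon_t
\]
where
\begin{itemize}
\item $f_w(z)\in\R^H$ is the last hidden layer of an MLP whose hidden weights $w$ lie in a compact set $\Theta\subset\R^s$.
\item $a\in\R^d$ and the $d\times H$ matrix $A$ are the unknown output weights.
\item $\varepsilon_t$ is centered and independent of $Z_t$, with unknown covariance $\Gamma$.
\end{itemize}
With one hidden layer, for example, the units are the components of
\[
\varphi_w(z)=\Big(\tanh\big(w_{j0}+\textstyle\sum_kw_{jk}z_k\big)\Big)_{1\le j\le H}.
\]
Since the output layer is free, we may write the model with the standardized units $f_w=\mathrm{Cov}(\varphi_w(Z))^{-1/2}(\varphi_w-E\varphi_w(Z))$. Our estimator is computed from $\varphi_w$ alone. The hidden architecture, $w^0$ and the law of $Z$ are fixed, while $d$, the output layer and the law of the noise depend on $n$.

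Put $f=f_{w^0}$. Let $\psi_k(Z)\in\R^H$ be the residual of the linear regression on $f(Z)$ of $\partial f_w(Z)/\partial w_k$, taken at $w^0$. For a symmetric $H\times H$ matrix $B$, define the $s\times s$ matrix
\[
\I(B)=\big(E[\psi_k(Z)^TB\,\psi_l(Z)]\big)_{k,l}.
\]
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The following assumptions are in force throughout.
\begin{description}
\item[(A1)] $w^0$ is interior to $\Theta$. On a neighborhood of $\Theta$, the map $w\mapsto\varphi_w(z)$ is $C^2$, it is dominated together with its first two derivatives by a square integrable function of $Z$, and $\mathrm{Cov}(\varphi_w(Z))$ is invertible. The variables $f(Z)$ and $\psi_k(Z)$ have finite fourth moments. For $w\in\Theta$, the components of $f_w$ and of $f$ span the same space only if $w=w^0$, and $\I(I)\succ0$.
\item[(A2)] $d/n\to\gamma\in(0,\infty)$. The eigenvalues $\tau_i$ of $\Gamma$ stay in a compact subset of $(0,\infty)$. If $(e_i)$ is an orthonormal basis of corresponding eigenvectors, then, weakly,
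\[
\frac1d\sum_i\delta_{\tau_i}\to\rho,\qquad \sum_iA^Te_ie_i^TA\,\delta_{\tau_i}\to\alpha,\qquad\mbox{with }\alpha(\R)=\lim A^TA\succ0 .
\]
We put $\Lambda=\lim A^T\Gamma^{-1}A=\int\tau^{-1}d\alpha(\tau)$.
\item[(A3)] $E(u^T\varepsilon)^4\le C|u|^4$ for all $u$, and $\sup_{\|B\|\le1}\mathrm{Var}(\varepsilon^TB\varepsilon)=o(n^2)$.
\end{description}
Assumption (A1) is the usual identifiability condition. By Sussmann \cite{Sussmann} and Fukumizu \cite{Fukumizu}, it holds for one layer of $\tanh$ units in the following case: $Z$ has a positive continuous density and four moments, no point of $\Theta$ has a constant unit or two units equal up to sign, and $\Theta$ contains no other image of $w^0$ under permutations and sign changes of the units. In (A2), the limits $\rho$ and $\alpha$ exist along subsequences as soon as the eigenvalues of $\Gamma$ and $A^TA$ are bounded above and below. The variance condition in (A3) is that of Bai and Zhou \cite{BaiZhou}. Assumption (A3) holds, for instance, if $\Gamma^{-1/2}\varepsilon$ has independent coordinates with bounded fourth moments.

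\subsection{Efficient estimation}
For fixed $d$, Rynkiewicz \cite{Rynkiewicz} studied the cost $U_n$ equal to the log-determinant of the empirical covariance of the residuals (see also Gallant \cite{Gallant} and Williams \cite{Williams}). He showed that, for Gaussian or non-Gaussian noise, its minimizer is as accurate as generalized least squares with the true $\Gamma$. For the hidden weights, the asymptotic covariance is then $\I(\Lambda)^{-1}$. The argument rests on the consistency of the empirical covariance, which is lost when $d$ is comparable to $n$. We ask what the best possible accuracy is in this case, and which cost function reaches it.

Bold letters denote data matrices with one row per observation and centered columns: $\bY$ for the outputs, $\bE$ for the noise, $\bphi_w$ for the units, and so on. The columns lie in the space of centered vectors, of dimension $N=n-1$. On this space, let
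\[
K=\bY\bY^T/N .
\]
If $d+H\le N$ and $\bY$ has full rank, the minimum of $U_n$ over the output layer is, up to a constant,
\[
\log\det(\bphi_w^TP\bphi_w)-\log\det(\bphi_w^T\bphi_w),
\]
where $P$ is the projection on the kernel of $K$. If $d+H>N$, the minimum is $-\infty$. So $U_n$ ignores the positive part of the spectrum of $K$. To use all of it, choose an integer $J\geq1$ and put
\[
b_j(x)=\binom Jj\frac{x^j}{(1+x)^J},\qquad P_j=b_j(K),\qquad 0\le j\le J,
\]
so that $\sum_jP_j=I$. Our estimator $\hat w_n$ minimizes over $\Theta$ the cost
\begin{equation}\label{cost}
V_n(w)=\sum_{j=0}^J\frac{\tr P_j}{N}\log\det\frac{\bphi_w^TP_j\bphi_w}{\tr P_j}-\log\det\frac{\bphi_w^T\bphi_w}{N}.
\end{equation}
The matrices $P_j$ are computed once, and all the determinants have size $H$. The cost depends on $\bphi_w$ only through its column space.

To describe the accuracy of $\hat w_n$, we recall the following facts from \cite{SB,SC}. For $\im z>0$, the equation
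\begin{equation}\label{MP}
z=-\frac1m+\gamma\int\frac{\tau\,d\rho(\tau)}{1+\tau m}
\end{equation}
has a unique solution $m(z)$ with positive imaginary part. It is the Stieltjes transform $\int(x-z)^{-1}d\mu(x)$ of a compactly supported probability $\mu$ on $[0,\infty)$, with $\mu(\{0\})=(1-\gamma)_+$. The function $m$ extends continuously to $(0,\infty)$, where $\mu$ has the density $\im m(x)/\pi$. Where this density is positive, put $m=m(x)$ and define
\begin{equation}\label{sigma}
\sigma(x)^{-1}=L\Big(I+\int\frac{\tau|m|^2d\alpha(\tau)}{|1+\tau m|^2}\Big)^{-1}L^*,\qquad L=I+\int\frac{m\,d\alpha(\tau)}{1+\tau m}.
\end{equation}
Put also $\sigma(0)^{-1}=I+\Lambda$. The matrix which takes the place of $\Lambda$ is
\begin{equation}\label{Xi}
\Xi=\int\sigma(x)^{-1}d\mu(x)-I .
\end{equation}
It is real and symmetric, and $0\prec\Xi\prec\Lambda$ for every $\gamma$. We prove two results about it.
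\begin{itemize}
\item Under (A1)--(A3), $\sqrt n(\hat w_n-w^0)$ is asymptotically normal for each $J$. Its covariance tends to $\I(\Xi)^{-1}$ as $J\to\infty$, and this value is reached if $J$ grows slowly enough with $n$ (Theorem \ref{normal}).
\item If the noise is Gaussian, no estimator does better in the local minimax sense, even if it knows $(A,\Gamma)$ up to a rotation $(OA,O\Gamma O^T)$ of the output space (Theorem \ref{optimal}).
\end{itemize}
The second result holds separately for each pair $(\rho,\alpha)$. Thus one cost function adapts to every limiting spectrum of the noise and to every distribution of the signal over this spectrum.

The closest earlier efficiency theory concerns linear equations with many instruments. Bekker \cite{Bekker} found the variance of the limited information maximum likelihood estimator, which also minimizes a ratio of determinants. Chioda and Jansson \cite{Chioda} proved its optimality among rotation invariant procedures, and we borrow their use of invariance. In that problem one conditions on the high-dimensional variables, so the unknown covariance has a fixed size. Bykhovskaya and Gorin \cite{BG} compute the error of sample canonical variables in proportional dimensions smaller than the sample size. Zhou and Zhang \cite{ZZ} obtain oracle power with a learned covariance, for a response of fixed dimension. Densities of spectral measures with respect to the eigenvalue distribution, such as $\sigma$, appear in Ledoit and P\'ech\'e \cite{LP}. Non-linear spectral preprocessing is used for spiked matrices by Barbier et al. \cite{Barbier} and by Dudeja, Liu and Ma \cite{Dudeja}, who prove optimality within a class of iterative algorithms.

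Our lower bound covers all estimators. For this we must control the likelihood averaged over the rotations of $\R^d$, an integral in which $\Gamma$ has full rank. We never evaluate this integral. We identify its derivative by rotating pairs of neighboring singular vectors of $\bY$.

\subsection{Testing the number of parameters}
Let $\Theta_q$ be the intersection of $\Theta$ with an affine subspace of dimension $q<s$, for example the set where $s-q$ given hidden weights vanish. To test $H_0:w^0\in\Theta_q$, we use
\[
T_n=n\Big(\min_{\Theta_q}V_n-\min_\Theta V_n\Big).
\]
For fixed $d$, the analogous statistic built on $U_n$ has a $\chi^2_{s-q}$ limit \cite{Rynkiewicz}. Under (A1)--(A3), we show that comparing $T_n$ with $\chi^2_{s-q}$ gives an asymptotically conservative test for every fixed $J$, and an asymptotically exact one if $J$ grows slowly enough (Theorem \ref{test}). No correction for the ratio $d/n$ is needed.

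We first study the derivatives of $V_n$ and deduce the asymptotic laws of $\hat w_n$ and $T_n$. We then prove the lower bound, and we end with a comparison with the classical cost functions.

\section{The first and second derivatives of $w\longmapsto V_n(w)$}
In this section $J$ is fixed. Limits of random quantities are in probability unless stated otherwise. Operators on centered vectors are viewed as $n\times n$ matrices vanishing on the constants.

\subsection{The noise matrix}
The first lemma uses the classical leave-one-out method (see \cite{SB,BaiZhou}).

\begin{Lem}\label{noise}
Let $K_0=\bE\bE^T/N$ and let $\chi$ be continuous on $[0,\infty]$. Then:
\begin{enumerate}
\item $n^{-1}\sum_t\big(\chi(K_0)_{tt}-\int\chi\,d\mu\big)^2\to0$.
\item The largest norm of a row of $\chi(K_0)\bE A$ is $o_P(\sqrt n)$.
\item $(\bE A)^T\chi(K_0)\bE A/N$ has a deterministic limit. For $\chi=1/(\cdot+x)$ with $x>0$, this limit is $\alpha(\R)-\int(1+\tau m(-x))^{-1}d\alpha(\tau)$.
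\end{enumerate}
\end{Lem}
\paragraph{Proof}
As $|\bE A|^2=O_P(n)$, the three properties are stable under linear combinations and uniform limits in $\chi$. They hold for constants by (A3). So it suffices to take $\chi=1/(\cdot+x)$.

We first work with the uncentered noise. Let $\mathcal R=(N^{-1}\sum_t\varepsilon_t\varepsilon_t^T+x)^{-1}$, and let $\mathcal R_t$ be the same matrix without the term $t$. Put $\beta_t=\varepsilon_t^T\mathcal R_t\varepsilon_t/N$ and $\beta=E\beta_t$. Then
\begin{equation}\label{loo}
\mathcal R\varepsilon_t=\frac{\mathcal R_t\varepsilon_t}{1+\beta_t},\qquad
\mathcal R_t-\mathcal R=\frac{\mathcal R_t\varepsilon_t\varepsilon_t^T\mathcal R_t}{N(1+\beta_t)} .
\end{equation}
For unit vectors $u,v$, (A3) shows that $u^T(\mathcal R_t-\mathcal R)v$ is $O(1/n)$ in $L^2$. By the Efron--Stein inequality, $u^T\mathcal Rv$ has variance $O(1/n)$, and hence so has $\tr(\Gamma\mathcal R_t)/N$. With (A3), this gives $\beta_t-\beta\to0$ in $L^2$.

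Let $\bar{\mathcal R}=(\Gamma/(1+\beta)+x)^{-1}$. Take expectations in
\[
u^T(\mathcal R-\bar{\mathcal R})v=\frac{u^T\mathcal R\Gamma\bar{\mathcal R}v}{1+\beta}-\frac1N\sum_t\frac{u^T\mathcal R_t\varepsilon_t\,\varepsilon_t^T\bar{\mathcal R}v}{1+\beta_t}.
\]
By the Cauchy--Schwarz inequality, replacing $\beta_t$ by $\beta$ costs $o(1)$ uniformly in $u,v$. Hence $\|E\mathcal R-\bar{\mathcal R}\|\to0$, and $\beta=\tr(\Gamma\bar{\mathcal R})/N+o(1)$. For $\bar m=1/(x(1+\beta))$, this reads
\[
1=x\bar m+\gamma\int\frac{\tau\bar m}{1+\tau\bar m}\,d\rho+o(1).
\]
The right side increases with $\bar m$, so $\bar m\to m(-x)$. Note that $x\bar{\mathcal R}=(I+\bar m\Gamma)^{-1}$. For the uncentered noise, the diagonal entries in 1 are $1/(x(1+\beta_t))$. The rows in 2 are $\varepsilon_t^T\mathcal R_tA/(1+\beta_t)$, which have bounded fourth moments. The matrix in 3 is $A^T(I-x\mathcal R)A$. The three claims follow in this case.

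Centering changes $\chi(K_0)$ by a matrix of bounded rank and norm, so it preserves 1. For $t\ne t'$, removing $\varepsilon_t$ from $\mathcal R_{t'}$ changes $\varepsilon_{t'}^T\mathcal R_{t'}u$ by $O(n^{-1/2})$ in $L^2$. Hence the centered variables $\varepsilon_t^T\mathcal R_tu$ have covariances $O(n^{-1/2})$. With (\ref{loo}), this gives $\bar\varepsilon^T\mathcal RA\to0$, where $\bar\varepsilon$ is the sample mean. The matrix $\mathcal R_c=(\bE^T\bE/N+x)^{-1}$ satisfies
\[
(\mathcal R_c-\mathcal R)A=(n/N)\,\mathcal R_c\bar\varepsilon\;\bar\varepsilon^T\mathcal RA .
\]
Since $|\bar\varepsilon|=O_P(1)$ and $\|\bE\mathcal R_c\|=O(\sqrt n)$, centering changes the matrix in 3 by $o_P(1)$ and the matrix in 2 by $o_P(\sqrt n)$. $\blacksquare$

\subsection{The limit of the cost and of its second derivatives}
We shall use an elementary fact. Let $g,g'$ be centered square integrable functions of $Z$. Let the matrix $B$ and the vector $y$ depend only on the noise, with $\|B\|\le C$ and $|y|^2=O_P(n)$. Then
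\begin{equation}\label{lln}
\mathbf g^TB\mathbf g'/N-E[gg'^T]\,\tr B/N\to0,\qquad \mathbf g^Ty/N\to0 .
\end{equation}
Indeed, given the noise, the linear form and the off-diagonal part of the bilinear form have variance $O_P(1/n)$. The diagonal part obeys the weak law of large numbers with bounded weights.

\begin{Lem}\label{bilinear}
There is a positive semidefinite matrix measure $\nu$ on $[0,\infty)$, of total mass $I$, with Stieltjes transform
\begin{equation}\label{M}
M(z)=\Big(\frac{I}{m(z)}+\int\frac{d\alpha(\tau)}{1+\tau m(z)}\Big)^{-1}.
\end{equation}
Let $g=Bf+r$ and $g'=B'f+r'$, where $r,r'$ are centered square integrable functions of $Z$, uncorrelated with $f$. For $\chi$ continuous on $[0,\infty]$, we have $\tr\chi(K)/N\to\int\chi\,d\mu$ and
\[
\mathbf g^T\chi(K)\mathbf g'/N\to B\Big(\int\chi\,d\nu\Big)B'^T+E[rr'^T]\int\chi\,d\mu .
\]
\end{Lem}
\paragraph{Proof}
With $X=(\bff,\bE A)$, we have
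\[
K=K_0+XB_0X^T/N,\qquad B_0=\begin{pmatrix}A^TA&I\\ I&0\end{pmatrix}.
\]
Let $x>0$, $m=m(-x)$ and $\kappa=\int(1+\tau m)^{-1}d\alpha\succ0$. By Lemma \ref{noise} and (\ref{lln}),
\[
B_0^{-1}+X^T(K_0+x)^{-1}X/N\to\begin{pmatrix}mI&I\\ I&-\kappa\end{pmatrix},
\]
which is invertible. The Woodbury formula gives
\[
\bff^T(K+x)^{-1}\bff/N\to mI-m^2(mI+\kappa^{-1})^{-1}=M(-x).
\]
Since $xM(-x)\to I$ as $x\to\infty$, the measure $\nu$ exists and $\bff^T\chi(K)\bff/N\to\int\chi\,d\nu$.

For the other claims we may assume, by uniform approximation, that $\chi$ is a polynomial in $1/(1+x)$. Put $R_0=(I+K_0)^{-1}$. Expanding the powers of the Woodbury formula gives a finite sum
\begin{equation}\label{finite}
\chi(K)=\chi(K_0)+\frac1N\sum_{k,l}R_0^kXB_{kl}X^TR_0^l .
\end{equation}
The $2H\times2H$ matrices $B_{kl}$ have deterministic limits, by Lemma \ref{noise} and (\ref{lln}). As $X^TR_0^l\mathbf r/N\to0$, and likewise for $r'$, the claims follow from (\ref{lln}). $\blacksquare$

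\medskip
Now define
\[
p_j=\int b_j\,d\mu,\qquad S_j=\frac1{p_j}\int b_j\,d\nu,\qquad g_J(x)=\sum_jb_j(x)S_j^{-1},
\]
\[
\Xi_J=\sum_jp_jS_j^{-1}-I,\qquad\Omega_J=\int g_J\,d\nu\,g_J-I .
\]
By (\ref{M}), we have $M(-1)\prec m(-1)I\prec I$. This has two consequences. First, $\nu((0,\infty))\succ0$, so each $S_j$ is invertible. Second, no vector $v\ne0$ satisfies $S_jv=v$ for all $j$, because $1/(1+x)$ is a linear combination of the $b_j$. As $\sum_jp_jS_j=I$, we get
\begin{equation}\label{pos}
\Xi_J=\sum_jp_j(S_j^{-1}-2I+S_j)\succ0,\qquad\sum_jp_j(S_j-I-\log S_j)\succ0 .
\end{equation}

\begin{Lem}\label{contrast}
Let $C_w=E[f_wf^T]$. The function $V_n$ and its first two derivatives converge, uniformly on $\Theta$, to those of
\[
V(w)=\sum_jp_j\log\det\big(C_wS_jC_w^T+I-C_wC_w^T\big).
\]
The only minimizer of $V$ on $\Theta$ is $w^0$, and the Hessian of $V$ at $w^0$ is $2\I(\Xi_J)\succ0$.
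\end{Lem}
\paragraph{Proof}
Write (\ref{cost}) with $\bff_w$ in place of $\bphi_w$. Lemma \ref{bilinear} gives the pointwise convergence of $\bff_w^TP_j\bff_w/N$ and of its first two derivatives. If $g_w$ is $f_w$ or one of these derivatives, then $n^{-1}\sum_t\sup_{|w-w'|\le\delta}|g_w(Z_t)-g_{w'}(Z_t)|^2$ tends to its expectation, which vanishes as $\delta\to0$. Since $\|P_j\|\le1$, the convergence is uniform. The limit matrices are uniformly positive definite, so the first claim follows.

Let $\Delta_w=I-C_w^TC_w\succeq0$. By (A1), it vanishes only at $w^0$. Jensen's inequality, applied along each eigenvector of $C_wS_jC_w^T+I-C_wC_w^T$, bounds the log-determinant of this matrix from below by $\tr(C_w(\log S_j)C_w^T)$. Therefore
\[
V(w)-V(w^0)\geq\tr\Big(\Delta_w\sum_jp_j(S_j-I-\log S_j)\Big),
\]
which is positive for $w\ne w^0$ by (\ref{pos}). Next, the identity $\det(I+BB')=\det(I+B'B)$ gives
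\[
V(w)-V(w^0)=\sum_jp_j\log\det\big(I+(S_j^{-1}-I)\Delta_w\big).
\]
The matrix $I-C_wC_w^T$ is the covariance of the residual of $f_w$ on $f$. So, for $w=w^0+h$ and $\psi_h=\sum_kh_k\psi_k$,
\[
\Delta_w=C_w^{-1}(I-C_wC_w^T)C_w=E[\psi_h\psi_h^T]+o(|h|^2).
\]
Hence $V(w)-V(w^0)=h^T\I(\Xi_J)h+o(|h|^2)$. $\blacksquare$

\subsection{First derivatives}
We condition on the noise and use the randomness of the inputs. The gradient then reduces to a polynomial of degree two in independent variables, as in de Jong \cite{deJong}.

\begin{Lem}\label{gradient}
The vector $\zeta_{n,J}=-\frac12\sqrt n\,\nabla V_n(w^0)$ converges in law to $\mathcal N(0,\I(\Omega_J))$.
\end{Lem}
\paragraph{Proof}
Put
\[
F=\sum_jP_j\bff\Big(\frac{\bff^TP_j\bff}{\tr P_j}\Big)^{-1}-\bff\Big(\frac{\bff^T\bff}N\Big)^{-1}.
\]
Then $\bff^TF=0$, and $F^TF/N\to\Omega_J$ by Lemma \ref{bilinear}. Differentiating (\ref{cost}) and using $\bff^TF=0$, we get, for $h\in\R^s$,
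\[
h^T\nabla V_n(w^0)=\frac2N\tr(F^T\bpsi_h).
\]
By (\ref{finite}), $F$ is a finite sum $\sum_kR_0^k(\bff B_k+\bE AB'_k)$, whose $H\times H$ coefficients have deterministic limits. Since $E[\psi_hf^T]=0$, the entries of $\bpsi_h^TR_0^k\bff$ and $\bpsi_h^TR_0^k\bE A$ are, given the noise, centered with variance $O_P(n)$. So replacing the coefficients by their limits changes both $F$ and $\tr(F^T\bpsi_h)$ by $o_P(\sqrt n)$. After this replacement,
\[
\tr(F^T\bpsi_h)=\sum_t\psi_h(Z_t)^T\Big(y_t+\sum_uB_{tu}f(Z_u)\Big),
\]
where the vectors $y_t$ and the $H\times H$ blocks $B_{tu}$ depend only on the noise. The block matrix $(B_{tu})$ has bounded operator norm. By Lemma \ref{noise}, $\sum_t|y_t|^2=O_P(n)$ and $\max_t|y_t|=o_P(\sqrt n)$.

Lemma \ref{noise} also gives a deterministic matrix $\bar B$ with $n^{-1}\sum_t|B_{tt}-\bar B|^2\to0$. By (\ref{lln}), $\bar B$ is the limit of $F^T\bff/N$, so $\bar B=0$. The terms $u=t$, which are conditionally independent and centered, therefore contribute $o_P(\sqrt n)$. Let $\Psi=E[\psi_h\psi_h^T]$. Using $E[\psi_hf^T]=0$ again, and then (\ref{lln}), the remaining sum has conditional variance
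\[
\sum_ty_t^T\Psi y_t+\sum_{t\ne u}\tr(B_{tu}^T\Psi B_{tu})=\tr(\Psi F^TF)+o_P(n)=n\,h^T\I(\Omega_J)h+o_P(n).
\]
With $\xi_t=(\psi_h(Z_t),f(Z_t))$, this sum is a martingale $\sum_t\xi_t^T\eta_t$, where $\eta_t=(y_t,0)+\sum_{u<t}L_{tu}\xi_u$. The matrix $(L_{tu})$ is the triangular part of a block matrix of bounded norm. Triangular truncation multiplies the operator norm by at most $C\log n$ (see \cite{KP}). So, given the noise, the predictable variation $\sum_t\eta_t^T\mathrm{Cov}(\xi_1)\eta_t$ has variance $O_P(n\log^4n)$, and
\[
\sum_tE|\xi_t^T\eta_t|^4\le C\sum_t(1+|y_t|^4)=o_P(n^2).
\]
The martingale central limit theorem and the Cram\'er--Wold device give the result. $\blacksquare$

\section{Asymptotic properties}
\subsection{The information matrix}
\begin{Lem}\label{info}
The matrix $\sigma$ is the density, with respect to $\mu$, of the absolutely continuous part of $\nu$. Moreover $\Omega_J\preceq\Xi_J\preceq\Xi\prec\Lambda$, and $\Omega_J\to\Xi$ as $J\to\infty$.
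\end{Lem}
\paragraph{Proof}
Let $x>0$ with $\im m(x)>0$. From (\ref{M}) and the identity $\im M=-M^*\im(M^{-1})M$, we get $\im M(x)=\im m(x)\,\sigma(x)$. If $\gamma<1$, then $m(-x)\to\infty$ as $x\downarrow0$, so
\[
\nu(\{0\})/\mu(\{0\})=\lim_{x\downarrow0}M(-x)/m(-x)=(I+\Lambda)^{-1}.
\]
Stieltjes inversion now gives the first claim.

Put $\theta(\tau)=m/(1+\tau m)$. On pairs $(u,v)$ of complex vectors, the Hermitian form
\[
|u+v|^2+\int(u+\tau\theta v)^*\,\frac{d\alpha(\tau)}\tau\,(u+\tau\theta v)
\]
is positive definite, since $\tau\theta\ne1$ and $\alpha(\R)\succ0$. Its Schur complement in $u$ is $I+\Lambda-\sigma(x)^{-1}$. Hence $\Xi\prec\Lambda$.

Fix $v\in\R^H$. We have $p_jS_j\succeq\int b_j\sigma\,d\mu$, and $S\mapsto v^TS^{-1}v$ is convex and decreasing. This gives $\Xi_J\preceq\Xi$. The convexity of positive quadratic forms gives
\[
\int v^Tg_J\,d\nu\,g_Jv\le\sum_j\int b_j\,v^TS_j^{-1}d\nu\,S_j^{-1}v=v^T(\Xi_J+I)v,
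\]
so $\Omega_J\preceq\Xi_J$.

Finally, let $\chi:[0,\infty]\to\R^H$ be continuous and put $x_j=j/(J-j)$. The $b_j$ are the Bernstein polynomials in $x/(1+x)$, so $\sum_jb_j(x)|\chi(x)-\chi(x_j)|^2\to0$ uniformly in $x$. By the Cauchy--Schwarz inequality and the bound $\Xi_J\preceq\Lambda$,
\[
\int v^Tg_J\,d\nu\,\chi=\sum_jv^TS_j^{-1}\Big(\int b_j\,d\nu\Big)\chi(x_j)+o(1)\to\int v^T\chi\,d\mu .
\]
Expanding $\int(g_Jv-\chi)^Td\nu\,(g_Jv-\chi)\geq0$, we obtain
\[
\liminf_Jv^T(\Omega_J+I)v\geq2\int v^T\chi\,d\mu-\int\chi^Td\nu\,\chi .
\]
Let $\chi$ tend in $L^2(\mu+\tr\nu)$ to the bounded function which equals $\sigma^{-1}v$ $\mu$-almost everywhere and vanishes on the singular part of $\nu$. The right side tends to $v^T(\Xi+I)v$. $\blacksquare$

\subsection{Consistency and asymptotic normality of $\hat w_n$}
We say that a property holds \emph{if $J\to\infty$ slowly enough} when there is a sequence $J_n^*\to\infty$ such that it holds for every $J_n\to\infty$ with $J_n\le J_n^*$. The sequence $J_n^*$ may depend on the sequence of models.

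\begin{Theorem}\label{normal}
Assume (A1)--(A3). For every fixed $J\geq1$,
\[
\sqrt n(\hat w_n-w^0)\stackrel{\cal D}{\to}\mathcal N(0,\Sigma_J),\qquad\Sigma_J=\I(\Xi_J)^{-1}\I(\Omega_J)\I(\Xi_J)^{-1},
\]
and $\Sigma_J\to\I(\Xi)^{-1}$ as $J\to\infty$. If $J\to\infty$ slowly enough, then
\[
\sqrt n(\hat w_n-w^0)\stackrel{\cal D}{\to}\mathcal N\big(0,\I(\Xi)^{-1}\big).
\]
\end{Theorem}
\paragraph{Proof}
Fix $J$. By Lemma \ref{contrast} and the compactness of $\Theta$, we have $\hat w_n\to w^0$. So $\nabla V_n(\hat w_n)=0$ with probability tending to one. Taylor's formula and the uniform convergence of the Hessian give
\begin{equation}\label{linear}
\sqrt n(\hat w_n-w^0)=\I(\Xi_J)^{-1}\zeta_{n,J}+o_P(1).
\end{equation}
Lemmas \ref{gradient} and \ref{info} give the first two claims. Convergence in law is metrizable, so the last claim follows by a diagonal argument. $\blacksquare$

\subsection{Asymptotic distribution of the test statistic $T_n$}
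\begin{Theorem}\label{test}
Assume (A1)--(A3) and $H_0$. For fixed $J$, $T_n$ converges in law to a weighted sum of $s-q$ independent $\chi^2_1$ variables. The weights lie in $[0,1]$ and tend to $1$ as $J\to\infty$. If $J\to\infty$ slowly enough, then $T_n\stackrel{\cal D}{\to}\chi^2_{s-q}$.
\end{Theorem}
\paragraph{Proof}
The previous proof also applies on $\Theta_q$, so both minimizers are within $O_P(n^{-1/2})$ of $w^0$. Uniformly for bounded $h$,
\begin{equation}\label{quad}
n\big(V_n(w^0+h/\sqrt n)-V_n(w^0)\big)=-2h^T\zeta_{n,J}+h^T\I(\Xi_J)h+o_P(1).
\end{equation}
Hence $T_n=|\Pi\,\I(\Xi_J)^{-1/2}\zeta_{n,J}|^2+o_P(1)$, for a deterministic orthogonal projection $\Pi$ of rank $s-q$. The weights are the eigenvalues of the compression of $\I(\Xi_J)^{-1/2}\I(\Omega_J)\I(\Xi_J)^{-1/2}$ to the range of $\Pi$. We conclude by Lemma \ref{info} and a diagonal argument. $\blacksquare$

\section{Optimality for Gaussian noise}
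In this section the noise is Gaussian, so (A3) follows from (A2). Let $w_h=w^0+h/\sqrt n$. For an orthogonal $d\times d$ matrix $O$ and $a\in\R^d$, write $E_{h,O,a}$ for the expectation in the model
\[
Y_t=a+O\big(AC_{w_h}^{-1}f_{w_h}(Z_t)+\varepsilon_t\big).
\]
This is an MLP model with hidden weights $w_h$ and noise covariance $O\Gamma O^T$. The matrix $C_{w_h}$ of Lemma \ref{contrast} tends to $I$. Its role is to make the derivative of $C_w^{-1}f_w$ at $w^0$ equal to $(\psi_k)$.

\begin{Theorem}\label{optimal}
Assume (A1), (A2) and Gaussian noise. Let $\ell\geq0$ be a bounded, continuous and even function on $\R^s$ with convex sublevel sets. Let $\ell^*$ be its mean under $\mathcal N(0,\I(\Xi)^{-1})$. For every sequence of estimators $\tilde w_n$, even one constructed with the knowledge of $w^0$, $A$, $\Gamma$ and the law of $Z$,
\[
\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{|h|\le c,\,O,\,a}E_{h,O,a}\,\ell\big(\sqrt n(\tilde w_n-w_h)\big)\geq\ell^* .
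\]
For $\hat w_n$, if $J\to\infty$ slowly enough, the supremum tends to $\ell^*$ for every $c$.
\end{Theorem}

The proof shows that, locally and for large $J$, $-nV_n/2$ approximates the log-likelihood of $K$ computed with the true $A$ and $\Gamma$.

We identify the centered vectors with $\R^N$ and put $Q=\bff(\bff^T\bff/N)^{-1/2}$ and $\tilde A=A(\bff^T\bff/N)^{1/2}$. Given the inputs,
\begin{equation}\label{gauss}
\bY=Q\tilde A^T+\bE,\qquad Q^TQ=NI,
\end{equation}
where $\bE$ has $N$ independent $\mathcal N(0,\Gamma)$ rows. The matrix $\tilde A$ has the same limits in (A2) as $A$. We work on an event, depending only on the inputs and of probability tending to one, on which $\|\tilde A\|\le C$. Then $\|K\|\le C_0$ with probability tending to one, for some constant $C_0$. Put
\[
\Lambda_n=\tilde A^T\Gamma^{-1}\tilde A,\qquad G=\bY\Gamma^{-1}\tilde A,\qquad\omega=Q-\bE\Gamma^{-1}\tilde A=Q(I+\Lambda_n)-G .
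\]
Let $\hat G$ and $\hat\omega$ be the conditional expectations of $G$ and $\omega$ given $K$ and the inputs. If $Q$ moves in a direction $\dot Q$ with $Q^T\dot Q=0$, the score of $\bY$ is $-\tr(\dot Q^T\omega)$. The score of $K$ is therefore $-\tr(\dot Q^T\hat\omega)$, and our task is to find $\hat\omega$.

\subsection{The spectrum in small windows}
Take a grid of step $n^{-3/4}$ on $\R$, and call \emph{windows} the intersections of its cells with $(0,\infty)$. For a set $B$, let $P_B$ be the spectral projection of $K$ on $B$ and $n_B$ its rank. Put
\[
\mu_n(B)=n_B/N,\qquad\nu_n(B)=Q^TP_BQ/N .
\]
By Lemma \ref{bilinear}, $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly. A window is \emph{good} if $n^{1/8}\le n_B\le n^{1/3}$. The next lemma is a weak local law. Much sharper ones are known under regularity conditions on $\mu$ (Knowles and Yin \cite{KY}). We use the same resolvent identities, but we need no such condition.

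\begin{Lem}\label{local}
The grid can be chosen deterministically so that the following holds.
\begin{enumerate}
\item All but $o_P(n)$ of the positive eigenvalues of $K$ lie in good windows.
\item For every constant $C$, uniformly over symmetric matrices $g_B$ indexed by the windows with $\|g_B\|\le C$,
\[
\sum_B\big[2\mu_n(B)\tr g_B-\tr(g_B\nu_n(B)g_B)\big]\le\int_{(0,\infty)}\tr\sigma^{-1}d\mu+o_P(1).
\]
\end{enumerate}
\end{Lem}
\paragraph{Proof}
Rotating the outputs leaves $K$ unchanged, so we take $\Gamma$ diagonal. Complete the columns of $Q/\sqrt N$ into an orthonormal basis. In this basis, the first $H$ rows of $\bY/\sqrt N$ form $\hat A^T$, where $\hat A=\tilde A+\bE^TQ/N$. The other rows form a matrix $X$, independent of $\hat A$, with independent columns $X_i\sim\mathcal N(0,\tau_iI/N)$.

Fix $\delta>0$. Let $\eta=n^{-7/8}$ and $z=x+\mathrm i\eta$, with $x\in[\delta,C_0+1]$. Put
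\[
m_n=\frac1N\tr(XX^T-z)^{-1},\qquad\mathcal G=I-X^T(XX^T-z)^{-1}X .
\]
By interlacing, the Stieltjes transform of $\mu_n$ is $\tilde m_n=m_n+O(1/(n\eta))$. Let $M_n$ be that of $\nu_n$. The Schur complement formula and the definition of $\mathcal G$ give
\begin{equation}\label{schur}
M_n^{-1}=-zI+\hat A^T\mathcal G\hat A,\qquad\frac{N-H}N+zm_n=\frac1N\sum_i(1-\mathcal G_{ii}).
\end{equation}
For $i\ne k$, let $R$ be the resolvent of $XX^T$ with the columns $i,k$ of $X$ removed. The $2\times2$ principal block of $\mathcal G$ on $\{i,k\}$ is the inverse of $I+(X_i,X_k)^TR\,(X_i,X_k)$. We have $|R|^2=\im\tr R/\eta$ and $|\tr R-Nm_n|\le C/\eta$. A Gaussian quadratic form differs from its mean by at most $C\log n$ times the Frobenius norm of its matrix, except with a probability smaller than any given power of $1/n$. So, on an event $\mathcal E$ of probability tending to one,
\begin{equation}\label{pair}
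\big\|(X_i,X_k)^TR\,(X_i,X_k)-m_n\,\mathrm{diag}(\tau_i,\tau_k)\big\|\le n^{-1/20}(1+|m_n|)
\end{equation}
for all $i\ne k$ and all $x$. Uniformity in $x$ follows from a net of polynomial size, since the Lipschitz constants are polynomial in $n$.

On $\mathcal E$, if $|m_n|$ exceeds a large constant, then $|\mathcal G_{ii}|\le1$ for all $i$, and (\ref{schur}) bounds $|zm_n|$. Thus $|m_n|\le C_\delta$ for all $x$. It follows that each window in $[\delta,C_0+1]$ contains at most $C'_\delta n^{1/4}$ eigenvalues. The windows with $n_B<n^{1/8}$ contain $O_P(n^{7/8})$ eigenvalues in all. Moreover, since $\mu_n(\{0\})\to\mu(\{0\})$,
\begin{equation}\label{small}
\mu_n((0,2\delta])\le\mu((0,2\delta])+o_P(1).
\end{equation}
Letting $\delta\to0$ proves claim 1.

Now fix $x$ and $\epsilon>0$, and work on $\mathcal E\cap\{\im m_n\geq\epsilon\}$. By (\ref{pair}), we have $\mathcal G_{ii}=(1+\tau_im_n)^{-1}+o(1)$ and $\mathcal G_{ik}=o(1)$, uniformly in $i\ne k$. By (\ref{schur}), every limit point $m^\circ$ of $m_n$ solves (\ref{MP}) at the real point $x$. The right side of (\ref{MP}) is analytic and non-constant near $m^\circ$, hence open. So $m^\circ$ is a limit of values $m(z')$ with $z'\to x$ and $\im z'>0$, that is, $m^\circ=m(x)$.

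Multiply the columns of $X$ by independent random signs. This preserves the law of $X$, the value of $m_n$ and (\ref{pair}), and it multiplies $\mathcal G_{ik}$ by the product of two signs. So the contribution of the off-diagonal entries of $\mathcal G$ to $\hat A^T\mathcal G\hat A$ has mean square, over the signs, at most $C|\hat A|^4\max_{i\ne k}|\mathcal G_{ik}|^2=o_P(1)$. Also $\sum_i\hat A^Te_ie_i^T\hat A\,\delta_{\tau_i}\to\alpha+\gamma\tau\rho(d\tau)I$. Hence, on the event considered, (\ref{schur}) and (\ref{MP}) give $M_n=M(x)+o_P(1)$.

Define, with a supremum over symmetric $g$,
\[
\phi_n(x)=\sup_{\|g\|\le C}\big[2\im\tilde m_n\tr g-\tr(g\,\im M_n\,g)\big].
\]
We always have $\phi_n(x)\le2HC\im\tilde m_n$. Distinguishing the cases $\im m_n<\epsilon$ and $\im m_n\geq\epsilon$, we get for each $x$
\[
\phi_n(x)\le\im m(x)\tr\sigma(x)^{-1}+o_P(1),
\]
where the product is read as $0$ if $\im m(x)=0$. As $\phi_n$ is bounded on $\mathcal E$, this inequality can be integrated over $[\delta,C_0+1]$.

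It remains to smooth the cells. For a cell $B$, put
\[
\chi_B(y)=\frac1\pi\int_B\frac{\eta\,dx}{(x-y)^2+\eta^2}.
\]
Then $\sum_B|\chi_B(y)-1_B(y)|\le C\min(1,\eta/\mathrm{dist}(y,\mathrm{grid}))$. Since $\eta=o(n^{-3/4})$, the mean of this bound over the translations of the grid tends to $0$, uniformly in $y$. So, for some deterministic translation, its integral against $\mu_n+\tr\nu_n$ is $o_P(1)$. In claim 2, the windows contained in $[\delta,C_0+1]$ then contribute at most $\pi^{-1}\int_\delta^{C_0+1}\phi_n+o_P(1)$. The others contribute at most $2HC\mu_n((0,2\delta])+o_P(1)$. We conclude with (\ref{small}), letting $\delta\to0$. $\blacksquare$

\subsection{The score of $K$}
If $\gamma<1$, we now count $\{0\}$ among the good windows. In all cases, the remaining windows and eigenvalues correspond to a projection $P'=I-\sum_{B\ \mathrm{good}}P_B$ of rank $o_P(n)$. For a good window, let $\Pi_B$ be the projection on the column space of $P_BQ$, and put
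\[
S_B=Q^TP_BQ/n_B,\qquad F_*=\sum_{B\ \mathrm{good}}P_BQS_B^{-1}.
\]
We first find the part of $\hat\omega$ along the spaces of the $\Pi_B$. The answer has the form of the matrix shrinkage rule of Efron and Morris \cite{EM}, applied in each window.

\begin{Lem}\label{radial}
Uniformly over the good windows, $S_B\succeq(I+\Lambda)^{-1}-o_P(1)I$. Moreover,
\[
|P'\hat\omega|=o_P(\sqrt n),\qquad\Big|\sum_{B\ \mathrm{good}}\Pi_B\hat\omega-F_*\Big|=o_P(\sqrt n).
\]
\end{Lem}
\paragraph{Proof}
Let $\Pi_G$ be the projection on the column space of $G$, and let $W=(I-\Pi_G)Q$. We have $Q^TG/N\to\Lambda$ and $G^TG/N\to\Lambda+\Lambda^2$. Hence $W^TW/N\to(I+\Lambda)^{-1}$ and $G^T\omega/N\to0$, so
\begin{equation}\label{omega}
|\omega-W(I+\Lambda)|=o_P(\sqrt n).
\end{equation}
We first prove the claims with $\omega$ in place of $\hat\omega$. They are unchanged if $Q$ and $\bY$ are both multiplied on the left by an independent Haar orthogonal matrix. After this operation, the law of $Q$ given $(\bY,\tilde A)$ has a density proportional to $\exp\tr(Q^TG)$ with respect to the uniform law. It is invariant under the orthogonal maps which fix the columns of $G$. We may therefore write
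\[
W=(I-\Pi_G)\,\xi\,\big((I+\Lambda)^{-1/2}+o_P(1)\big),
\]
where $\xi$ is an $N\times H$ standard Gaussian matrix independent of $(\bY,\tilde A)$.

This gives $|P'W|=o_P(\sqrt n)$. Since $n_B\geq n^{1/8}$, tail bounds for $\chi^2$ variables give two further facts, uniformly over the good windows. First, $W^TP_BW/n_B\to(I+\Lambda)^{-1}$. Second, the projection of $W$ on the column space of $P_BG$ has norm $o_P(\sqrt{n_B})$.

Now $P_BQ=P_BW+P_B\Pi_GQ$, and the columns of the last term lie in the column space of $P_BG$. Projecting orthogonally to this space gives the lower bound on $S_B$. With probability tending to one, it follows that $|P_B\Pi_GQv|\le C|P_BQv|$ for all $v$. The two facts then give
\[
\big|(Q^TP_BQ)^{-1/2}\big(Q^TP_BW-n_B(I+\Lambda)^{-1}\big)\big|=o_P(\sqrt{n_B}).
\]
Hence $|\Pi_BW(I+\Lambda)-P_BQS_B^{-1}|=o_P(\sqrt{n_B})$, uniformly in $B$. Summing the squares and using (\ref{omega}) proves the claims for $\omega$.

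The projections and $F_*$ are functions of $K$ and the inputs. We have $|F_*|^2\le Cn$ with probability tending to one, and $E|\omega|^4=O(n^2)$. By uniform integrability, we may take conditional expectations. $\blacksquare$

\medskip
The next lemma is the main step. It shows that the rest of $\hat\omega$ is negligible. The proof is an integration by parts in the manner of Stein \cite{Stein}.

\begin{Lem}\label{angular}
$\sum_{B\ \mathrm{good}}|(P_B-\Pi_B)\hat\omega|^2=o_P(n)$.
\end{Lem}
\paragraph{Proof}
Since $(P_B-\Pi_B)Q=0$, we may replace $\hat\omega$ by $\hat G$. The window $\{0\}$ contributes nothing, because $P_{\{0\}}G=0$.

Condition on the inputs. Write $\bY=\sum_iD_iu_iv_i^T$, with singular values $0<D_1<D_2<\cdots$ and with an independent random sign on each pair $(u_i,v_i)$. Given $D=(D_i)$, the frames $(u_i)$ and $(v_i)$ have a density proportional to $e^{\mathcal L}$ with respect to the product of the uniform laws, where
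\[
\mathcal L=-\tfrac12\tr(\bE\Gamma^{-1}\bE^T),\qquad\bE=\bY-Q\tilde A^T .
\]
Fix $i<k$. Let $\partial_u$ be the derivative along the rotation for which $\partial_uu_i=u_k$ and $\partial_uu_k=-u_i$. Define $\partial_v$ in the same way, and put $\partial=\partial_u+\partial_v$. Rotations preserve the uniform laws, so
\[
E[\partial_v\mathcal L\mid u,D]=0,\qquad E[(\partial\mathcal L)^2\mid D]=-E[\partial^2\mathcal L\mid D].
\]
We have $\partial_u\mathcal L=u_i^T(GQ^T-QG^T)u_k$. Since $(u,D)$ consists of $K$ and independent signs,
\[
c_{ik}:=u_i^T(\hat GQ^T-Q\hat G^T)u_k=E[\partial\mathcal L\mid u,D].
\]
The two rotations almost cancel when $D_i$ is close to $D_k$:
\[
\partial\bY=(D_i-D_k)(u_iv_k^T+u_kv_i^T),\qquad\partial^2\bY=2(D_k-D_i)(u_iv_i^T-u_kv_k^T).
\]
Therefore
\begin{align*}
-\partial^2\mathcal L={}&(D_k-D_i)^2\,(v_i^T\Gamma^{-1}v_i+v_k^T\Gamma^{-1}v_k)\\
&+2(D_k-D_i)\,(u_i^T\bE\Gamma^{-1}v_i-u_k^T\bE\Gamma^{-1}v_k).
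\end{align*}
Put $y_i=\|\Gamma^{-1}\|D_i-E[u_i^T\bE\Gamma^{-1}v_i\mid D]$. By Jensen's inequality,
\begin{equation}\label{key}
0\le E[c_{ik}^2\mid D]\le2(D_k-D_i)(y_k-y_i).
\end{equation}
In particular, the sequence $(y_i)$ is non-decreasing. On the event $\|K\|\le C_0$ we have $|y_i|\le C\sqrt n$, so its oscillations over the windows have a sum at most $C\sqrt n$. Within a window, $D_k-D_i\le(Nn^{-3/4})^{1/2}\le n^{1/8}$. Summing (\ref{key}) over the good windows other than $\{0\}$, we get on this event
\[
E\Big[\sum_B\frac1{n_B}\big|P_B(\hat GQ^T-Q\hat G^T)P_B\big|^2\ \Big|\ D\Big]\le C\,n^{1/3}\,n^{1/8}\,n^{1/2}=o(n).
\]
Finally, multiplying on the left by $P_B-\Pi_B$ shows that
\[
\big|P_B(\hat GQ^T-Q\hat G^T)P_B\big|^2\geq\big|(P_B-\Pi_B)\hat GQ^TP_B\big|^2\geq n_B\,\lambda_{\min}(S_B)\,\big|(P_B-\Pi_B)\hat G\big|^2 .
\]
By Lemma \ref{radial}, $\lambda_{\min}(S_B)$ is bounded below with probability tending to one. $\blacksquare$

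\medskip
We can now compare the score with the gradient of the cost.

\begin{Prop}\label{score}
Let $F_J(Q)=\sum_jP_jQ\,(Q^TP_jQ/\tr P_j)^{-1}$. For fixed $J$,
\[
|\hat\omega-F_J(Q)|^2/N\le\tr(\Xi-\Xi_J)+o_P(1).
\]
\end{Prop}
\paragraph{Proof}
By Lemmas \ref{radial} and \ref{angular}, $|\hat\omega-F_*|=o_P(\sqrt n)$. Apply Lemma \ref{local} with $g_B=S_B^{-1}$ on the good windows and $g_B=0$ on the others. Using Lemma \ref{radial} for the window $\{0\}$, we get
\[
|F_*|^2/N=\sum_{B\ \mathrm{good}}\mu_n(B)\tr S_B^{-1}\le\tr(\Xi+I)+o_P(1).
\]
By Lemma \ref{bilinear}, $|F_J(Q)|^2/N\to\tr(\Omega_J+I)\le\tr(\Xi_J+I)$. Each $b_j$ is uniformly within $o(1)$ of a function which is constant on each window, and $F_*^TP_BQ=n_BI$ for good $B$. Hence $F_*^TP_jQ/N\to p_jI$, and so $\tr(F_*^TF_J(Q))/N\to\tr(\Xi_J+I)$. Expanding $|F_*-F_J(Q)|^2$ gives the result. $\blacksquare$

\subsection{Local asymptotic normality}
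\paragraph{Proof of Theorem \ref{optimal}}
We first reduce the observations to $K$ and the inputs, whose joint law does not depend on $(O,a)$. The supremum over $(O,a)$ is at least the average with $O$ Haar distributed and $a\sim\mathcal N(0,v^2I)$. For fixed $n$ and $h$, let $v\to\infty$. Up to a vanishing error in total variation, the sample mean of the outputs becomes an independent $\mathcal N(0,v^2I)$ variable. Given $K$ and the inputs, $\bY$ is uniform on its orbit under right rotations, whatever $h$ is. So it suffices to consider randomized estimators based on $K$ and the inputs.

Fix $c$. All the estimates below are uniform in $|h|\le c$. By Taylor's formula, the centered data matrix of $C_{w_h}^{-1}f_{w_h}$ is $\bff+\bpsi_h/\sqrt n+o_P(1)$ in Frobenius norm. Also $Q^T\bpsi_h=O_P(\sqrt n)$. So this matrix has the same column space as $Q+X$, for a matrix $X=\bpsi_h/\sqrt n+o_P(1)$ with $Q^TX=0$. We restrict the inputs further so that $|X|\le C$. For $0\le t\le1$, put
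\[
Q_t=(Q+tX)(I+t^2X^TX/N)^{-1/2}.
\]
Then $Q_t^TQ_t=NI$ and $|\dot Q_t|\le C$. The matrix $Q_t^T\dot Q_t$ is both symmetric and antisymmetric, so it is zero.

Let $\mathbb P_t$ be the law of $K$ and the inputs in the model (\ref{gauss}) with $Q_t$ in place of $Q$. The mean $Q_1\tilde A^T$ differs by $o_P(1)$, in Frobenius norm, from the conditional mean of $\bY$ under $E_{h,I,0}$. Since $\Gamma^{-1}$ is bounded, the two laws are at total variation distance $o(1)$. We may therefore use $\mathbb P_1$ as the law at $h$.

Let $\hat\omega_t$ be the analogue of $\hat\omega$ under $\mathbb P_t$. Viewing the cost as a function of a basis, we have
\[
\frac d{dt}\log\frac{d\mathbb P_t}{d\mathbb P_0}=-\tr(\dot Q_t^T\hat\omega_t),\qquad\frac d{dt}\,\frac N2V_n(Q_t)=\tr(\dot Q_t^TF_J(Q_t)).
\]
The first differentiation is justified because the density of $K$ is an integral of a smooth function over a compact orbit. Hence
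\begin{equation}\label{lr}
\log\frac{d\mathbb P_1}{d\mathbb P_0}=-\frac N2\big(V_n(w_h)-V_n(w^0)\big)-\int_0^1r_t\,dt,\qquad r_t=\tr\big(\dot Q_t^T(\hat\omega_t-F_J(Q_t))\big).
\end{equation}
Let $\mathcal A_t$ be the event that $Q_t^TP_jQ_t/\tr P_j\succeq S_j/2$ for all $j$. Since $|Q_t-Q|\le C$, all the $\mathcal A_t$ occur together with $\mathbb P_0$-probability tending to one.

Under $\mathbb P_t$ and given the inputs, the law of $1_{\mathcal A_t}(\hat\omega_t-F_J(Q_t))$ is invariant under the orthogonal maps which fix $Q_t$. The law of its norm does not depend on $t$. Averaging over these maps, and using $Q_t^T\dot Q_t=0$, we get
\[
\mathbb E_t[r_t^21_{\mathcal A_t}]\le\frac C{N-H}\,\mathbb E_0\big[|\hat\omega-F_J(Q)|^21_{\mathcal A_0}\big]\le C\tr(\Xi-\Xi_J)+o(1).
\]
The last step uses Proposition \ref{score} and uniform integrability, and $C$ does not depend on $J$. Moreover, $\mathbb E_t(d\mathbb P_0/d\mathbb P_t)^2$ is at most the corresponding quantity for the full Gaussian data. Given the inputs, the latter is $\exp\tr((Q_t-Q)\Lambda_n(Q_t-Q)^T)\le C$. By the Cauchy--Schwarz inequality,
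\[
\mathbb E_0\int_0^1|r_t|1_{\mathcal A_t}dt\le C\sqrt{\tr(\Xi-\Xi_J)}+o(1).
\]
The first term on the right tends to $0$ as $J\to\infty$, by Lemma \ref{info}.

Now let $J=J_n\to\infty$ slowly enough and put $\zeta_n=\zeta_{n,J_n}$. Combining (\ref{lr}), (\ref{quad}), (\ref{linear}) and Lemma \ref{gradient} by a diagonal argument, we obtain under $\mathbb P_0$, for all bounded sequences of values of $h$,
\[
\log\frac{d\mathbb P_1}{d\mathbb P_0}=h^T\zeta_n-\frac12h^T\I(\Xi)h+o_P(1),\qquad\zeta_n\stackrel{\cal D}{\to}\mathcal N(0,\I(\Xi)),
\]
\[
\sqrt n(\hat w_n-w^0)=\I(\Xi)^{-1}\zeta_n+o_P(1).
\]
The first line is local asymptotic normality. Under this property, the H\'ajek--Le Cam theorem (\cite{VW}, Theorem 3.11.5) states that, for every sequence of estimators $\tilde h_n$, the supremum over finite sets $\mathcal H$ of $\liminf_n\max_{h\in\mathcal H}E_h\ell(\tilde h_n-h)$ is at least $\ell^*$. This is the lower bound.

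By Le Cam's third lemma, $\sqrt n(\hat w_n-w_{h_n})\stackrel{\cal D}{\to}\mathcal N(0,\I(\Xi)^{-1})$ under every convergent sequence $h_n$. Since $\hat w_n$ depends only on $K$ and the inputs, the last claim follows. $\blacksquare$

\section{Examples}
\subsection{White noise}
Let $\Gamma=I$, so that $\rho=\delta_1$ and $\alpha=\Lambda\delta_1$. Put $\theta=m/(1+m)$. Where $\im m(x)>0$, equation (\ref{MP}) gives $|\theta|^2=1/\gamma$ and $x=1+\gamma-2\gamma\operatorname{Re}\theta$. Then (\ref{sigma}) becomes
\[
\sigma(x)^{-1}=I+\Lambda-x\Lambda(\Lambda+\gamma I)^{-1},
\]
which is also valid at $x=0$. Since $\mu$ has mean $\gamma$,
\[
\Xi=\Lambda^2(\Lambda+\gamma I)^{-1}.
\]
Here rotations do not change $\Gamma$. So, for Gaussian white noise, Theorem \ref{optimal} shows that $\hat w_n$ attains the bound for estimators which know $\Gamma$ exactly, even when $d>n$.

\subsection{Comparison with the classical cost functions}
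The second formula below is the analogue of Bekker's variance \cite{Bekker}.

\begin{Prop}
Assume (A1), (A2), Gaussian noise and $H=1$. The estimators of $w^0$ given by the mean square error and, if $\gamma<1$, by $U_n$ are asymptotically normal. Their covariances are $\I(\xi)^{-1}$, with respectively
\[
\xi_{MSE}=\frac{\alpha(\R)^2}{\int\tau\,d\alpha+\gamma\int\tau^2d\rho},\qquad\xi_U=\frac{(1-\gamma)\Lambda^2}{\Lambda+\gamma}.
\]
\end{Prop}
\paragraph{Proof}
The two estimators minimize $\bff_w^T\chi(K)\bff_w/|\bff_w|^2$, with $\chi(x)=-x$ and $\chi=1_{\{0\}}$ respectively. Let $\kappa$ be the limit of $\int\chi\,d(\mu_n-\nu_n)$, and let $v$ be the limit of the variance of $\chi$ under $\nu_n$.

For $\chi(x)=-x$, use the notation of Lemma \ref{local}. The mean of $\nu_n$ is $|\hat A|^2$ and its variance is $|X\hat A|^2$. So $\kappa=\alpha(\R)$ and $v=\int\tau\,d\alpha+\gamma\int\tau^2d\rho$. For $\chi=1_{\{0\}}$, the proof of Lemma \ref{radial} gives $\nu_n(\{0\})=W^TP_{\{0\}}W/N\to(1-\gamma)/(1+\Lambda)$. So $\kappa=(1-\gamma)\Lambda/(1+\Lambda)$ and $v=(1-\gamma)(\Lambda+\gamma)/(1+\Lambda)^2$.

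Given the inputs, the law of $K$ is invariant under the rotations which fix $Q$, and $\|\chi(K)\|=O_P(1)$. Hence the conclusion of Lemma \ref{bilinear} holds for $\chi$. As in Lemma \ref{contrast}, the criterion converges with its first two derivatives to a constant plus $\kappa(1-C_w^2)$. The Hessian of this limit at $w^0$ is $2\I(\kappa)$. The part of $\chi(K)Q$ orthogonal to $Q$ has a uniform direction and squared norm $N(v+o_P(1))$. So $\sqrt n$ times the gradient tends in law to $\mathcal N(0,4\I(v))$. The proof of Theorem \ref{normal} now gives the result with $\xi=\kappa^2/v$. $\blacksquare$

\medskip
Each classical cost can thus lose an arbitrarily large factor. For white noise, $\xi_U=(1-\gamma)\Xi$. For the mean square error, take $\gamma<1$, $\rho=(\delta_1+\delta_\tau)/2$ and $\alpha=\Lambda\delta_1$. Then $\xi_{MSE}\to0$ as $\tau\to\infty$, whereas
\[
\Xi\geq\int(\sigma^{-1}-2+\sigma)\,d\mu\geq\frac{(1-\gamma)\Lambda^2}{1+\Lambda}.
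\]

\section{Conclusion}
When the number of outputs is proportional to the sample size, the covariance of the noise cannot be estimated consistently without further structure. Nevertheless, the two properties that recommend the log-determinant cost in fixed dimension can both be recovered. Under (A1)--(A3), with $J$ growing slowly enough, the cost $V_n$ gives an asymptotically normal estimator of the hidden weights with covariance $\I(\Xi)^{-1}$, and a $\chi^2$ test. For Gaussian noise this covariance is the local minimax bound, even when the output weights and the noise covariance are known up to a rotation.

We give no explicit rate for the growth of $J$, although each fixed $J$ already yields an asymptotically valid test. The lower bound does not exclude gains from a preferred basis of the outputs, such as one in which $A$ is sparse, or from the shape of a non-Gaussian noise. Growing hidden layers, redundant units and noise covariances with diverging eigenvalues are not covered.

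\end{document}
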